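\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\underline{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Indefinite least squares costs a rectangular matrix product in exact arithmetic, even with polynomially conditioned normal equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized methods solve a tall $m\times n$ least squares problem in about $mn+n^{\omega}$ operations, where $\omega$ is the exponent of matrix multiplication. We ask what the indefinite least squares (ILS) problem costs, in which $q$ rows carry a negative sign. We work in exact real arithmetic and assume that the normal matrix is positive definite with condition number polynomial in $n$. We first give a splitting method which, up to subpolynomial factors, needs $n^\omega$ operations and one matrix product with dimensions $\min\{q,n\}$, $m$ and $n$. We then prove that this product cannot be avoided. Let $m\ge 2n$, and consider any randomized algorithm, built from arithmetic operations, square roots and comparisons, that halves the residual whenever the condition number is at most $3n^2$. Up to a logarithmic factor and an additive $O(mn)$, its worst-case cost is at least the border rank of the product. This determines the exponent of the problem when $q\ge n$ or $m\ge n^{\omega-1}$, and shows that ILS has the complexity of randomized least squares for all shapes if and only if $\omega=2$. The lower bound extends to prescribed sparsity patterns, and to total least squares and principal components with error $1/(2n^2)$ relative to the spread of the spectrum. The hard ILS instances have unbounded cancellation between positive and negative rows, so cost bounds that grow with this cancellation are not excluded.

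\medskip\noindent
\emph{Keywords:} indefinite least squares problem; splitting method; randomized method; lower bound; border rank; vanishing Hessian.
\end{abstract}

\section{Introduction}

Given $A\in\R^{m\times n}$ and $b\in\R^m$, the indefinite least squares (ILS) problem of \citet{CGS} is
\begin{equation}\label{ils}
\text{ILS:}\quad \min_{x\in\R^n}(b-Ax)^TJ(b-Ax),\qquad
J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\quad p+q=m .
\end{equation}
Let $A_1$ and $A_2$ consist of the first $p$ and the last $q$ rows of $A$. There is a unique minimizer $x_\star$ exactly when
\[
H=A^TJA=A_1^TA_1-A_2^TA_2
\]
is symmetric positive definite (SPD), which forces $p\ge n$. In that case $Hx_\star=A^TJb$. The problem arises in $H^\infty$ smoothing and in total least squares (TLS) \citep{GVL}.

The direct methods for \eqref{ils} use QR--Cholesky or hyperbolic QR factorizations \citep{CGS,BHP}. Among the iterative methods are preconditioned conjugate gradients \citep{LiuLi} and USSOR \citep{Song}. \citet{ZL} introduced the splitting (SP) method
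\begin{equation}\label{sp}
A_1^TA_1x_{k+1}=A_2^TA_2x_k+A^TJb
\end{equation}
and showed that its convergence factor $\rho=\rho((A_1^TA_1)^{-1}A_2^TA_2)$ is always below one. They also replaced the inner solve by randomized iterations, in order to avoid large matrix products and inverses. Further splittings and preconditioners have followed \citep[see, e.g.,][]{LM,KS}.

For $q=0$, matrix products really can be avoided. Sketch-and-precondition methods \citep{RT,CW,Cohen} reach accuracy $\epsilon$ in $O(mn\log(n/\epsilon))+n^{\omega+o(1)}$ operations and never form $A^TA$. Here $\omega$ is the exponent of matrix multiplication. One has $\omega<2.372$ \citep{ADW}, and a recent preprint gives $\omega\le 9/4$ \citep{OAI}.

The lower bounds closest to ours are of three kinds. First, algebraic complexity theory shows that several \emph{exact} tasks are as hard as matrix multiplication. These include the determinant \citep{BS}, a basis of the kernel \citep{BKL}, and any nonzero polynomial that vanishes on all matrices of half rank \citep{Andrews}. Second, there are sharp bounds for approximate solvers that see the matrix only through products with vectors \citep{BHSW,DEM}. These do not apply to algorithms that read the entries. Third, \citet{MNSUW} reduced triangle detection to the accurate estimation of spectral sums. None of these results covers an unrestricted solver that only has to return a rough solution of a polynomially conditioned system.

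\subsection{Motivation and contributions}

The question behind \citet{ZL} is whether randomization can remove the matrix products from an ILS solver while keeping a guarantee that is free of conditions on the splitting. We answer it in exact real arithmetic, for normal equations of polynomial condition number. The answer is governed by the number $q$ of negative rows.

We first give a deflated splitting (DSP) method for $q<n$. With high probability its convergence factor is at most $7/9$, whatever the value of $\rho$. Apart from a sketch and some $n\times n$ linear algebra, its setup needs $O(\log\kappa(H))$ products with dimensions $q$, $m$ and $n$, given an upper bound on $\kappa(H)$. For $q\ge n$ one simply forms $H$.

Our main result, Theorem~\ref{thm:main}, is a matching lower bound. Let $m\ge2n$ and $q\ge1$. Suppose that a randomized algebraic algorithm achieves
\begin{equation}\label{goal}
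\|A^TJ(b-Ax)\|_2\le\tfrac12\|A^TJb\|_2
\end{equation}
with probability $2/3$ on every instance with $H$ SPD and $\kappa(H)\le3n^2$. Then its worst-case number of operations $T$ satisfies
\[
T+mn=\Omega\big(\BR\langle\min\{q,n\},m,n\rangle/\log n\big),
\]
where $\BR$ is the border rank of the matrix product with these dimensions. The algorithm may read all entries, branch, divide and take square roots, and its degree is unrestricted. For $q\ge n$, halving the residual is therefore as hard as computing all of $H$, in the sense of exponents. In particular, ILS can be solved as cheaply as least squares for all shapes only if $\omega=2$.

The solution has just $n$ entries and can be checked by one product with $H$, so no matrix product can be read off from the output. We use the intermediate quantities instead. We hide a matrix $W$ inside $A$ behind a large cancelling product and let the cancellation tend to infinity. The leading terms of the quantities that the algorithm tests, inverts or takes roots of are combined into one function of $W$. If its Hessian is nonsingular, the algorithm contains a matrix multiplication algorithm. If the Hessian is singular, an argument going back to \citet{GN} yields a volume-preserving flow along straight lines that the algorithm cannot see. The flow carries well-conditioned instances to nearly singular ones, which a solver can tell apart. This mechanism, Theorem~\ref{thm:lift}, works for every bilinear map and every norm.

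The hard instances have $\kappa(H)=O(n^2)$ but $\rho\to1$. The lower bound thus applies to all cost guarantees stated in terms of the dimensions, $\kappa(H)$ and the accuracy. It does not apply to guarantees that depend on $1-\rho$, nor to bit complexity; see Remark~\ref{rem:scope}.

\subsection{Outline}

Section~\ref{sec:dsp} presents the DSP method. Section~\ref{sec:lift} proves the general lower bound, which is applied to the ILS problem in Section~\ref{sec:ils} and to the TLS problem in Section~\ref{sec:tls}. Section~\ref{sec:exp} compares the upper and lower bounds, and Section~\ref{sec:end} concludes.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms. For an SPD matrix $H$, we write $\kappa(H)=\lambda_{\max}(H)/\lambda_{\min}(H)$ and $\|x\|_H=(x^THx)^{1/2}$. The symbol $\langle a,b,c\rangle$ denotes the product of an $a\times b$ and a $b\times c$ matrix. The number $\mathsf M(a,b,c)$ counts the operations that suffice for a product with these three dimensions in any order. The third derivative of $F$ at $a$, as a trilinear form, is $D^3F(a)$.

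\section{DSP method for the ILS problem}\label{sec:dsp}

Let $q<n$. On $\ker A_2$ the form $x^THx$ equals $\|A_1x\|_2^2$, so it involves no cancellation and can be sketched. We treat a complement of $\ker A_2$ exactly, after making it nearly $H$-orthogonal to $\ker A_2$. This combines deflation \citep{Nic} with sketch-and-precondition \citep{RT}.

By \citet{Cohen}, a random sparse embedding $S$ with $O(n\log n)$ rows and $O(\log n)$ nonzeros per column satisfies, with probability at least $0.99$,
\begin{equation}\label{embed}
\tfrac12\|A_1x\|_2^2\le\|SA_1x\|_2^2\le\tfrac32\|A_1x\|_2^2\qquad\text{for all }x\in\R^n .
\end{equation}
This leads to Algorithm~\ref{alg:dsp}, in which $D=0$ if $A_2=0$.

\begin{algorithm}[ht]
\caption{DSP method for the ILS problem \eqref{ils}.}\label{alg:dsp}
\begin{algorithmic}[1]
\STATE Input: $A$, $J$, $b$, a bound $\bar\kappa\ge\kappa(H)$, and an initial vector $x_0$.
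\STATE Compute bases $K$ of $\ker A_2$ and $Y_0$ of $\operatorname{range}(A_2^T)$.
\STATE Draw $S$ and set $C=\frac12K\big((SA_1K)^T(SA_1K)\big)^{-1}K^T$.
\STATE Set $j_*=\lceil\log_{3/2}(3\sqrt{\bar\kappa})\rceil$ and $Y_{j+1}=Y_j-CA^TJ(AY_j)$ for $0\le j<j_*$.
\STATE Set $Y=Y_{j_*}$ and $D=Y\big((AY)^TJ(AY)\big)^{-1}Y^T$.
\STATE For $k=0,1,\ldots$, update $x_{k+1}=x_k+(C+D)A^TJ(b-Ax_k)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
Step 2 takes $n^{\omega+o(1)}$ operations \citep{IMH}, and step 3 takes $O(mn\log n)+n^{\omega+o(1)}$. Steps 4 and 5 use $O(j_*)$ products with dimensions at most $q,m,n$, and $n^{\omega+o(1)}$ further operations. Each update in step 6 costs $O(mn)$. Starting from $x_0=0$, Theorem~\ref{thm:dsp} below bounds the relative residual of $x_k$ by $\sqrt{\bar\kappa}\,(7/9)^k$. Relative residual $\epsilon$ therefore costs
\[
O\big(\mathsf M(q,m,n)\log(2\bar\kappa)+mn\log(n\bar\kappa/\epsilon)\big)+n^{\omega+o(1)}
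\]
operations. For $q\ge n$, forming and inverting $H$ costs $O(\mathsf M(n,m,n))+n^{\omega+o(1)}$.
\end{remark}

We now prove convergence.

\begin{theorem}\label{thm:dsp}
Let $q<n$, let $H$ be SPD with $\kappa(H)\le\bar\kappa$, and let $S$ satisfy \eqref{embed}. Then Algorithm~\ref{alg:dsp} is well defined, and for every $x_0$,
\[
\|x_k-x_\star\|_H\le(7/9)^k\|x_0-x_\star\|_H .
\]
\end{theorem}

\begin{proof}
Operator inequalities in this proof refer to the inner product $x^THy$. Let $\Pi=K(K^THK)^{-1}K^TH$ be the $H$-orthogonal projector onto $\ker A_2$. Since $K^THK=(A_1K)^T(A_1K)$, \eqref{embed} gives
\begin{equation}\label{CH}
\tfrac13\Pi\preceq CH\preceq\Pi .
\end{equation}
Hence $I-CH$ leaves $(I-\Pi)x$ unchanged and contracts $\Pi x$ by a factor of at most $2/3$. Let $y=Y_0u$. This vector is orthogonal to $\ker A_2$ in the Euclidean sense, so
\[
\|(I-\Pi)Yu\|_H=\|y-\Pi y\|_H\ge\lambda_{\min}(H)^{1/2}\|y\|_2,\qquad
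\|\Pi Yu\|_H\le(2/3)^{j_*}\lambda_{\max}(H)^{1/2}\|y\|_2 .
\]
Thus $Y$ has full column rank and $\|\Pi Yu\|_H\le\frac13\|Yu\|_H$. Moreover, $\Pi_Y=DH$ is the $H$-orthogonal projector onto $\operatorname{range}(Y)$.

Join $H$-orthonormal bases of $\ker A_2$ and $\operatorname{range}(Y)$ into an $n\times n$ matrix $Q$. Then $\Pi+\Pi_Y=QQ^TH$ has the same eigenvalues as
\[
Q^THQ=\begin{bmatrix}I&X\\X^T&I\end{bmatrix},\qquad\|X\|_2\le\tfrac13 .
\]
They lie in $[2/3,4/3]$. With \eqref{CH} this gives $\frac29I\preceq(C+D)H\preceq\frac43I$, so $\|I-(C+D)H\|_H\le7/9$.
\end{proof}

\section{Lower bound for testing the norm of a hidden matrix}\label{sec:lift}

We first recall the model of computation and the complexity measure. We then show that a cheap algorithm cannot estimate the norm of a matrix hidden behind a large product.

\subsection{Algebraic computation trees}\label{sec:model}

An \emph{algebraic computation tree} is a finite rooted tree acting on an input vector $a$. At an inner node, let $u$ and $v$ be affine combinations, with fixed real coefficients, of the input entries and the earlier results. The node performs one of four \emph{steps}:
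\begin{itemize}
\item the product $uv$;
\item the reciprocal $1/u$, taken to be $0$ if $u=0$;
\item the root $\sqrt{|u|}$;
\item a test, which branches three ways on the sign of $u$.
\end{itemize}
A leaf accepts, rejects, or outputs a vector of such affine combinations.

A \emph{randomized algorithm of cost $T$} is a random tree of depth at most $T$, whose distribution does not depend on the input. Linear operations and random numbers are thus free. Any method that uses at most $T$ additions, subtractions, multiplications, divisions, square roots and comparisons has cost at most $2T$. If its operation count is guaranteed only on a class of inputs, we stop it after that many operations on all other inputs.

\subsection{Border rank}

Let $\Gamma:\mathcal U\times\mathcal V\to\mathcal W=\R^N$ be a bilinear map of finite-dimensional real spaces. Its \emph{border rank} $\BR(\Gamma)$ is the least $R$ such that the trilinear form $E^T\Gamma(U,V)$ is a limit of sums of $R$ products $f(E)g(U)h(V)$ of complex linear forms.

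We use the following standard facts \citep{Bini,LR,BCS}. For $\alpha,\beta,\gamma\ge0$ there is an exponent $\omega(\alpha,\beta,\gamma)$, symmetric in its arguments, such that for $a=n^{\alpha+o(1)}$, $b=n^{\beta+o(1)}$ and $c=n^{\gamma+o(1)}$, both $\BR\langle a,b,c\rangle$ and $\mathsf M(a,b,c)$ equal $n^{\omega(\alpha,\beta,\gamma)+o(1)}$. Further, $\omega=\omega(1,1,1)$ and
\begin{equation}\label{omega}
\omega(\alpha,\beta,\gamma)\ge\max\Big\{\beta+\gamma,\ \frac{\alpha+\beta+\gamma}{3}\,\omega\Big\}.
\end{equation}

The next lemma is a variant of the truncation argument of \citet{Strassen}; compare \citet{BS}.

\begin{lemma}\label{lem:cubic}
Consider a program without branches that has $s$ steps. Each step either forms a product $uv$, or applies to one affine combination $u$ finitely many functions that are analytic at the value taken by $u$ on the input $a$. If $F$ is an affine combination of the results, then $D^3F(a)$ is a sum of at most $6s$ products of three linear forms, one in each argument.
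\end{lemma}

\begin{proof}
Write $g_{[j]}$ for the part of degree $j$ in the Taylor series of $g$ at $a$. To the $i$th step attach the quadratic form $\pi_i=u_{[1]}v_{[1]}$ or $\pi_i=u_{[1]}^2$, according to its type. We claim that, for every computed $g$, the form $g_{[2]}$ is a linear combination of the $\pi_i$, and $g_{[3]}=\sum_i\pi_il_i$ with linear forms $l_i$. This holds for the inputs and is preserved by affine combinations. It is preserved by the steps because
\begin{align*}
(uv)_{[2]}&=u_{[0]}v_{[2]}+u_{[2]}v_{[0]}+u_{[1]}v_{[1]},\\
(uv)_{[3]}&=u_{[0]}v_{[3]}+u_{[3]}v_{[0]}+u_{[1]}v_{[2]}+u_{[2]}v_{[1]},\\
\varphi(u)_{[2]}&=\varphi'u_{[2]}+\tfrac12\varphi''u_{[1]}^2,\\
\varphi(u)_{[3]}&=\varphi'u_{[3]}+\varphi''u_{[1]}u_{[2]}+\tfrac16\varphi'''u_{[1]}^3 .
\end{align*}
So $F_{[3]}$ is a sum of $s$ products of three linear forms. Polarizing each product gives six terms.
\end{proof}

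\subsection{Hiding families and their cells}

Write $z=(W,y)$, with $y=(U,V)$, for a point of $\mathcal Z=\mathcal W\times\mathcal U\times\mathcal V$. A \emph{hiding family} for $\Gamma$ is a family of inputs
\begin{equation}\label{hide}
a_t(z)=\mathcal L_t\big(W-t^2\Gamma(U,V)\big)+f_t(U)+g_t(V),\qquad t\ge1,
\end{equation}
where $\mathcal L_t$ is a linear map, $f_t$ and $g_t$ are polynomial maps, and all their coefficients are Laurent polynomials in $t$. We fix a tree of depth at most $s$ and study it on $a_t(z)$ as $t\to\infty$.

Let $\Omega\subseteq\mathcal Z$ be open and connected, and let $\mathcal B$ be an algebra of real analytic functions on $\Omega$. We say that $u(z,t)$ \emph{expands over} $\mathcal B$ if, for some integers $d\ge1$ and $e$,
\[
u(z,t)=\tau^e\,\hat u(z,\tau),\qquad\tau=t^{-1/d}.
\]
Here $\hat u$ is analytic on a neighbourhood of $\Omega\times\{0\}$, the identity holds at the points of this neighbourhood with $\tau>0$, and all Taylor coefficients of $\hat u$ in $\tau$ at $0$ lie in $\mathcal B$. If these coefficients all vanish identically, then $\hat u=0$ near $\Omega\times\{0\}$, and we call $u$ \emph{null}. Otherwise we choose $e$ so that $\ell=\hat u(\cdot,0)\not\equiv0$, and call $\ell$ the \emph{leading coefficient}.

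\begin{lemma}\label{lem:cells}
Up to a set of measure zero, $\mathcal Z$ is a disjoint union of countably many connected open sets, called cells. Each cell $\Omega$ comes with a path from the root to a leaf, a chain $\mathcal Z=\Omega_0\supseteq\dots\supseteq\Omega_k=\Omega$, and functions $\ell_1,\dots,\ell_k$, with the following properties.
\begin{enumerate}
\item[(i)] The function $\ell_j$ is defined on $\Omega_{j-1}$ and is a polynomial in $z,w_1,\dots,w_{j-1}$. The set $\Omega_j$ is a connected component of $\{z\in\Omega_{j-1}:\ell_j(z)\ne0\}$, and $w_j=|\ell_j|^{-1/2}$ on $\Omega_j$.
\item[(ii)] Every point of $\Omega$ has a neighbourhood on which $a_t(z)$ follows the path for all large $t$.
\item[(iii)] Among the arguments of the reciprocals, roots and tests on the path, $k$ arguments $u_1,\dots,u_k$ expand with leading coefficients $\ell_1,\dots,\ell_k$. All the others are null.
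\end{enumerate}
\end{lemma}

\begin{proof}
We descend the tree, keeping the property that all values computed so far expand over $\mathcal B_j=\R[z,w_1,\dots,w_j]$ on the current set $\Omega_j$. It holds at the root with $j=0$, and it is preserved by affine combinations and products. A reciprocal or root of a null argument returns $0$, and a test of a null argument takes the zero branch.

Suppose that the argument $u$ of one of these three steps is not null, and let $\ell_{j+1}$ be its leading coefficient. This is a nonzero analytic function on the connected set $\Omega_j$, so its zero set has measure zero. We continue separately on each component $\Omega_{j+1}$ of the complement. There $\ell_{j+1}$ has a constant sign, which decides a test locally for all large $t$. Also
\[
1/\ell_{j+1}=\pm w_{j+1}^2,\qquad|\ell_{j+1}|^{1/2}=\pm\ell_{j+1}w_{j+1}.
\]
Write $\hat u=\ell_{j+1}(1+\tau v)$. The geometric and binomial series show that $1/u$ and $\sqrt{|u|}$ expand over $\mathcal B_{j+1}$, with $d$ doubled if necessary.
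\end{proof}

Fix real numbers $\alpha_1,\alpha_2,\dots$ that are linearly independent over $\mathbb Q$. To each cell we attach the function
\[
\Lambda(z)=\sum_{j=1}^k\alpha_j\log|\ell_j(z)|,\qquad z\in\Omega .
\]
The next two lemmas treat the two possibilities for its Hessian $\nabla_W^2\Lambda$ with respect to $W$.

\begin{lemma}\label{lem:nonsing}
If $\nabla_W^2\Lambda(z)$ is nonsingular at some point $z$ of some cell, then $\BR(\Gamma)\le6s$.
\end{lemma}

\begin{proof}
Turn the path of the cell into a program without branches. To do so, drop the tests with null arguments, replace reciprocals and roots of null arguments by the constant $0$, and compute $\log|u_j|$ at the step whose argument is $u_j$. Let $F=\sum_j\alpha_j\log|u_j|$, viewed as a function of the input of this program.

For large $t$, all $u_j$ are nonzero at $a_t(z)$, so Lemma~\ref{lem:cubic} applies there. For $z'$ near $z$, the program computes on $a_t(z')$ the same values as the tree. Hence, up to a constant depending on $t$, the function $F(a_t(z'))$ equals
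\[
\Lambda_t(z')=\sum_j\alpha_j\log|\hat u_j(z',\tau)|,
\]
where we use a common $d$ for all $j$. As $t\to\infty$, every derivative of $\Lambda_t$ at $z$ tends to that of $\Lambda$.

For $E\in\mathcal W$, $\xi\in\mathcal U$ and $\zeta\in\mathcal V$, consider
\[
z(\varepsilon)=\big(W+\varepsilon_1E+\varepsilon_2\varepsilon_3\Gamma(\xi,\zeta),\ U+\varepsilon_2\xi/t,\ V+\varepsilon_3\zeta/t\big).
\]
At this point the argument of $\mathcal L_t$ in \eqref{hide} is
\[
W-t^2\Gamma(U,V)+\varepsilon_1E-t\varepsilon_2\Gamma(\xi,V)-t\varepsilon_3\Gamma(U,\zeta),
\]
because the two terms in $\varepsilon_2\varepsilon_3$ cancel. So $a_t(z(\varepsilon))$ is a sum of three functions, each depending on only one $\varepsilon_i$. Their derivatives at $0$ have the form $L_1E$, $L_2\xi$ and $L_3\zeta$, with linear maps $L_i$. Applying $\partial_{\varepsilon_1}\partial_{\varepsilon_2}\partial_{\varepsilon_3}$ at $0$ to $F(a_t(z(\varepsilon)))$ and to $\Lambda_t(z(\varepsilon))$ gives
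\[
D^3F(a_t(z))[L_1E,L_2\xi,L_3\zeta]
=E^T\nabla_W^2\Lambda_t(z)\,\Gamma(\xi,\zeta)+t^{-2}D_WD_UD_V\Lambda_t(z)[E,\xi,\zeta].
\]
The left side is a sum of at most $6s$ products of linear forms in $E$, $\xi$ and $\zeta$. The right side tends to $E^T\nabla_W^2\Lambda(z)\Gamma(\xi,\zeta)$. An invertible change of the variable $E$ completes the proof.
\end{proof}

For a polynomial $\Lambda$, the vector field in the next lemma is the one constructed by \citet{GN}; its flow is known as a quasi-translation \citep{dB}. We need it for logarithms of algebraic functions, and we need the flow to stay in the cell.

\begin{lemma}\label{lem:flow}
Suppose that $\det\nabla_W^2\Lambda\equiv0$ on a cell $\Omega$. Then there is an analytic map $h:\Omega\to\mathcal W$, not identically zero, such that for every $\theta\in\R$ the map
\[
\phi_\theta(W,y)=(W+\theta h(W,y),\,y)
\]
is a volume-preserving bijection of $\Omega$ with $h\circ\phi_\theta=h$.
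\end{lemma}

\begin{proof}
Let $\mathcal B=\R[z,w_1,\dots,w_k]$, an algebra of analytic functions on $\Omega$. It is an integral domain, and its elements are algebraic over $\R(z)$. It is closed under partial derivatives, by induction from $\partial w_j=\mp\frac12w_j^3\,\partial\ell_j$. The entries of $\psi=\nabla_W\Lambda$ lie in $\mathcal B$.

First, we construct $h$. The Jacobian determinant of $z\mapsto(\psi(z),y)$ vanishes identically. By the Jacobian criterion, there is a nonzero real polynomial $Q$ with $Q(\psi,y)\equiv0$. Choose $Q$ of least degree and set
\[
h=(\nabla_\psi Q)(\psi,y)\in\mathcal B^N .
\]
The coordinates of $y$ are algebraically independent, so $Q$ involves some entry of $\psi$. Minimality then gives $h\not\equiv0$. Differentiating $Q(\psi,y)=0$ with respect to $W$, and using the symmetry of the Hessian, we get $(\nabla_W^2\Lambda)h=0$. Thus $\psi$ and $y$ are constant along the integral curves of the vector field $(h,0)$. So is $h$, which is a function of them. The integral curve through $z$ is therefore $\theta\mapsto\phi_\theta(z)$ for small $\theta$.

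Let $I$ be the largest open interval around $0$ on which $\phi_\theta(z)\in\Omega$. By analyticity, $\psi(\phi_\theta(z))$ and $h(\phi_\theta(z))$ are constant on all of $I$.

Next, we show that each $\lambda_j(\theta)=\ell_j(\phi_\theta(z))$ is constant on $I$. By Lemma~\ref{lem:cells}(i), the $\lambda_j$ are nonzero algebraic functions of $\theta$. Hence they and $\theta$ are meromorphic functions on one compact Riemann surface. Differentiating $\Lambda$ along the line gives
\[
\sum_{j=1}^k\alpha_j\frac{d\lambda_j}{\lambda_j}=\psi(z)^Th(z)\,d\theta .
\]
The right side is exact and has no residues. So $\sum_j\alpha_j\operatorname{ord}_P\lambda_j=0$ at every point $P$ of the surface. The orders are integers and the $\alpha_j$ are independent over $\mathbb Q$, so all orders vanish. Having no zeros or poles, each $\lambda_j$ is constant.

Now we show that $I=\R$. Suppose that $I$ has a finite endpoint, and let $z^*$ be the corresponding point of the line. Then $z^*\in\Omega_0$. If $z^*\in\Omega_{j-1}$, continuity gives $\ell_j(z^*)=\ell_j(z)\ne0$. So $z^*$ lies in the open set of which $\Omega_j$ is a component, and also in the closure of $\Omega_j$. Hence $z^*\in\Omega_j$. By induction $z^*\in\Omega$, which contradicts the maximality of $I$.

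It follows that $\phi_\theta$ is a diffeomorphism of $\Omega$ with inverse $\phi_{-\theta}$. Its Jacobian determinant is $\Delta(\theta,z)=\det(I_N+\theta\,D_Wh(z))$, and the chain rule gives
\[
\Delta(\theta,z)\,\Delta(-\theta,\phi_\theta(z))=1 .
\]
The entries of $D_Wh$ are polynomials in $z$ and the $w_j$, and the $w_j$ are constant along the line. Both factors are therefore polynomials in $\theta$. Their product is $1$, so they are constant, and $\Delta(\theta,z)=\Delta(0,z)=1$.
\end{proof}

\subsection{The lower bound}

Fix any norm $\|\cdot\|$ on $\mathcal W=\R^N$, and Euclidean norms on $\mathcal U$ and $\mathcal V$. For $0<\delta\le1$, define
\[
\mathcal K=\{z:\|W\|<1,\ \|U\|^2+\|V\|^2<1\},\qquad
\mathcal K_\delta=\{z\in\mathcal K:\|W\|\ge1-\delta\}.
\]
Normalize Lebesgue measure so that $\vol(\mathcal K)=1$. Then
\begin{equation}\label{shell}
\vol(\mathcal K_\delta)=1-(1-\delta)^N\le N\delta .
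\end{equation}
Uniform priors on convex bodies are a familiar source of lower bounds for adaptive linear measurements \citep[see, e.g.,][]{KNU}. Here the lines of Lemma~\ref{lem:flow} play the part of the unmeasured directions, and we count along them as in the recurrence theorem of \citet{Kac}.

\begin{theorem}\label{thm:lift}
Let $a_t$ be a hiding family for $\Gamma$, and let $P_t(z)$ be the probability that a randomized algorithm of cost $s$ accepts $a_t(z)$. Suppose that, for some $0<\delta\le1$,
\begin{enumerate}
\item[(a)] $\liminf_{t\to\infty}\int_{\mathcal K}P_t\,d\vol\ge1/2$;
\item[(b)] $\limsup_{t\to\infty}P_t(z)\le1/(20N)$ for every $z\in\mathcal K_\delta$.
\end{enumerate}
Then $\BR(\Gamma)\le6s$.
\end{theorem}

\begin{proof}
Suppose that $\BR(\Gamma)>6s$. By Lemma~\ref{lem:nonsing}, Lemma~\ref{lem:flow} applies to every cell of every tree of depth at most $s$.

Fix a cell $\Omega$. The sets $\Omega^{(i)}=\{z\in\Omega:2^{i-1}<\|h(z)\|\le2^i\}$, $i\in\mathbb Z$, are invariant under the flow, and they cover $\Omega$ up to a set of measure zero. On $\Omega^{(i)}$, consider the volume-preserving map $\Phi=\phi_{\delta2^{-i}}$. Its iterates move $W$ along a straight line in equal steps, whose length lies in $(\delta/2,\delta]$.

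For $z\in\Omega^{(i)}\cap\mathcal K$, choose $j\ge0$ with $\Phi^jz\in\mathcal K$ and $\Phi^{j+1}z\notin\mathcal K$. Then $\Phi^jz\in\mathcal K_\delta$. Also $j<4/\delta$, because the unit ball has diameter $2$. Thus $\Omega^{(i)}\cap\mathcal K$ is covered by at most $5/\delta$ of the sets $\Phi^{-j}(\Omega^{(i)}\cap\mathcal K_\delta)$, which all have the same volume. Let $\mathcal A$ be the union of the cells whose paths accept. Summing over $i$ and over these cells gives
\begin{equation}\label{kac}
\vol(\mathcal A\cap\mathcal K)\le\frac5\delta\vol(\mathcal A\cap\mathcal K_\delta).
\end{equation}

For each tree and almost every $z$, the indicator that $a_t(z)$ is accepted tends to the indicator of $\mathcal A$ as $t\to\infty$ through the integers. Now average over the random tree. Dominated convergence and (a) give $\mathbb E\vol(\mathcal A\cap\mathcal K)\ge1/2$. In the same way, (b), Fatou's lemma and \eqref{shell} give $\mathbb E\vol(\mathcal A\cap\mathcal K_\delta)\le\delta/20$. Then \eqref{kac} yields $1/2\le1/4$, a contradiction.
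\end{proof}

\section{Lower bound for the ILS problem}\label{sec:ils}

We now build a hiding family of ILS problems. Let
\begin{equation}\label{dims}
p\ge n,\qquad1\le r\le\min\{q,n-1\},\qquad l=m-n-r\ge1,\qquad N=r(n-r).
\end{equation}
Put $J_0=\operatorname{diag}(I_{p-n},-I_{q-r})$, so that $J=\operatorname{diag}(I_{n-r},I_r,J_0,-I_r)$. Let $\mathcal U\subseteq\R^{l\times r}$ and $\mathcal V\subseteq\R^{l\times(n-r)}$ consist of the matrices with two prescribed sparsity patterns, possibly full, and give them the Frobenius norm. Let $\mathcal W=\R^{r\times(n-r)}$ with the spectral norm, and let $\Gamma(U,V)=U^TJ_0V$. Since $V\mapsto J_0V$ is a bijection of $\mathcal V$, this map has the same border rank as the product $U^TV$ on these patterns.

For $c_1\in\R^r$, $c_2\in\R^{n-r}$ and $c=(c_1^T,c_2^T)^T$, define
\begin{equation}\label{family}
A_t(z)=\begin{bmatrix}0&I_{n-r}\\F+\frac12I_r&G\\t^3U&t^{-1}V\\F-\frac12I_r&G\end{bmatrix},\qquad
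b(c)=\begin{bmatrix}c_2\\c_1\\0\\c_1\end{bmatrix},
\end{equation}
where
\[
F=\tfrac12(I_r-t^6U^TJ_0U),\qquad G=W-t^2U^TJ_0V .
\]
The matrices $A_t(z)$ have the form \eqref{hide}. The second and fourth block rows together contribute $2F$, $G$ and $0$ to the $(1,1)$, $(1,2)$ and $(2,2)$ blocks of the normal matrix. Hence
\begin{equation}\label{Ht}
H_t:=A_t^TJA_t=\begin{bmatrix}I_r&W\\W^T&I_{n-r}+t^{-2}V^TJ_0V\end{bmatrix},\qquad A_t^TJb(c)=c .
\end{equation}
The limit $H_\infty$ has extreme eigenvalues $1\pm\|W\|_2$, and $\|H_t-H_\infty\|_2\le t^{-2}$ on $\mathcal K$. Let $\nu$ be the number of positions in which $A_t(z)$ can be nonzero. Then $\nu\le mn$ and $\nu\le\dim\mathcal U+\dim\mathcal V+(2r+1)n$.

Any ILS solver yields a test for $\|W\|_2$. We apply iterative refinement to a random right-hand side, and accept if a small residual is reached by a vector of moderate size. This is Algorithm~\ref{alg:test}, with
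\[
\eta=\frac1{40nN},\qquad L=\lceil\log_{3/2}(120nN)\rceil=O(\log n).
\]

\begin{algorithm}[ht]
\caption{Norm test obtained from an ILS solver.}\label{alg:test}
\begin{algorithmic}[1]
\STATE Input: $A$.
\STATE Draw $c$ uniformly from $[-n^{-1/2},n^{-1/2}]^n$, and set $x=0$ and $g=c$.
\FOR{$i=1,\dots,L$}
\STATE Run the solver on $(A,b(g))$ with fresh randomness, and call its output $d$.
\STATE Compute $g'=g-A^TJ(Ad)$.
\STATE If $\|g'\|_2^2<\|g\|_2^2$, replace $x$ by $x+d$ and $g$ by $g'$.
\ENDFOR
\STATE Accept if and only if $\|g\|_2^2\le\eta^2$ and $\|x\|_2^2\le(10N)^2$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:testcost}
If the solver has cost $T$, one pass through the loop takes at most $T+2\nu+n+1$ steps, and the last line takes $n+2$. Since $n,L\ge2$, Algorithm~\ref{alg:test} has cost at most $L(T+2\nu+3n)$.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{thm:main}
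Assume \eqref{dims}. Suppose that a randomized algorithm of cost $T$ achieves \eqref{goal} with probability at least $2/3$ for every $b$ and every $A$ that has the sparsity pattern of \eqref{family} and for which $A^TJA$ is SPD with $\kappa(A^TJA)\le10N$. Then
\[
T\ge\frac{\BR(\Gamma)}{6L}-2\nu-3n .
\]
In particular, a solver for all $A\in\R^{m\times n}$ with $A^TJA$ SPD and $\kappa(A^TJA)\le10r(n-r)$ has cost
\[
T\ge\frac{\BR\langle r,\,m-n-r,\,n-r\rangle}{6L}-2mn-3n .
\]
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:lift} for Algorithm~\ref{alg:test} on the family $A_t(z)$, with $\delta=\eta/(10N)$. Note that $g=c-H_tx$ throughout, whatever the solver returns.

First, let $z\in\mathcal K$ satisfy $\|W\|_2<1-1/(4N)$. By \eqref{shell}, these points have volume at least $3/4$. For $t^2\ge20N$, the spectrum of $H_t$ lies in $[1/(5N),2]$, so the guarantee of the solver applies. By \eqref{Ht}, each pass halves $\|g\|_2$ with conditional probability at least $2/3$, and no pass increases it. Since $\|c\|_2\le1$, the final residual satisfies
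\[
\mathbb E\|g\|_2\le\Big(\frac23\cdot\frac12+\frac13\Big)^L\le\frac\eta3 .
\]
So $\|g\|_2\le\eta$ with probability at least $2/3$. In that event $\|x\|_2\le5N\|c-g\|_2\le10N$, and the test accepts. As $\frac34\cdot\frac23=\frac12$, condition (a) holds.

Next, let $z\in\mathcal K_\delta$. There is a unit vector $v$, independent of $c$ and $t$, with $\|H_\infty v\|_2\le\delta$. If the test accepts, then
\[
|v^Tc|\le|v^Tg|+|v^TH_tx|\le\eta+10N(\delta+t^{-2})=2\eta+10Nt^{-2}.
\]
Some entry of $v$ has modulus at least $n^{-1/2}$. Conditioned on the other entries of $c$, the variable $v^Tc$ is uniform on an interval of length at least $2/n$. Hence $\Pr(|v^Tc|\le a)\le na$ for every $a>0$, and
\[
\limsup_{t\to\infty}P_t(z)\le2n\eta=\frac1{20N}.
\]
This is condition (b). Theorem~\ref{thm:lift} and Remark~\ref{rem:testcost} give $\BR(\Gamma)\le6L(T+2\nu+3n)$. The last assertion is the case of full patterns.
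\end{proof}

\begin{remark}\label{rem:const}
Let $n\ge2$, $m\ge2n$ and $q\ge1$, and take $r=\min\{q,\lfloor n/2\rfloor\}$. Then $10N\le3n^2$, and the dimensions $r$, $m-n-r$ and $n-r$ are within constant factors of $\min\{q,n\}$, $m$ and $n$. Splitting a product into a bounded number of blocks gives the bound stated in the introduction. The criterion \eqref{goal} is a weak one. It follows from a relative energy-norm error of $1/(2\sqrt{\kappa(H)})$, and from a relative Euclidean error of $1/(2\kappa(H))$. So the theorem also covers solvers that reach inverse polynomial error in either norm.
\end{remark}

\begin{remark}\label{rem:scope}
In \eqref{family} the matrix $H_t$ stays bounded while $\|A_t\|_2\to\infty$ for $U\ne0$. The factor $\rho$ of the SP method \eqref{sp} therefore tends to $1$. Hard instances must have $\rho$ near $1$. Indeed, $(1-\rho)A_1^TA_1\preceq H\preceq A_1^TA_1$, so conjugate gradients preconditioned by a sketch of $A_1$ converges in $O((1-\rho)^{-1/2}\log(1/\epsilon))$ iterations. Theorem~\ref{thm:main} says that, below the cost of the matrix product, no algorithm can remove the dependence on $1-\rho$. It does not say how fast the cost must grow as $\rho\to1$, and it leaves open a dependence on $\log(1/(1-\rho))$.
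\end{remark}

\section{Lower bound for the TLS problem}\label{sec:tls}

Let $B\in\R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n$. The TLS problem with augmented data matrix $B$ amounts to minimizing $\|Bx\|_2^2/\|x\|_2^2$ \citep{GVL}, and the first principal component maximizes the same quotient. We measure the error relative to the spread of the spectrum, and ask for $x\ne0$ with
\begin{equation}\label{tls}
\frac{\|Bx\|_2^2}{\|x\|_2^2}\le\sigma_n^2+\epsilon(\sigma_1^2-\sigma_n^2)
\qquad\text{or}\qquad
\frac{\|Bx\|_2^2}{\|x\|_2^2}\ge\sigma_1^2-\epsilon(\sigma_1^2-\sigma_n^2),
\end{equation}
respectively. This is the shift-invariant form of the error for which the Lanczos method has gap-free guarantees \citep{KW}. Sketching methods for TLS use a different criterion, relative to the optimal value \citep{DSWY}.

\begin{theorem}\label{thm:tls}
Let $m>n\ge2$, $r=\lfloor n/2\rfloor$, $N=r(n-r)$ and $\epsilon=1/(2n^2)$. Fix one of the two problems in \eqref{tls}. A randomized algorithm that solves it for every $B$ with probability at least $2/3$ has cost
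\[
T\ge\frac{\BR\langle r,\,m-n,\,n-r\rangle}{6\lceil\log_3(20N)\rceil}-3mn .
\]
\end{theorem}

\begin{proof}
Let $\Gamma(U,V)=U^TV$ for $U\in\R^{(m-n)\times r}$ and $V\in\R^{(m-n)\times(n-r)}$, and give $\mathcal W=\R^{r\times(n-r)}$ the spectral norm. Set
\[
M=\begin{bmatrix}0&W\\W^T&0\end{bmatrix},\quad X=t\,[\,U\ \ V\,],\quad Z=M-X^TX,\quad
B_t=\begin{bmatrix}t^3I_n+Z/(2t^3)\\X\end{bmatrix}.
\]
The pairs $(B_t,t^6)$ form a hiding family. Uniformly on $\mathcal K$,
\[
B_t^TB_t=t^6I_n+M+Z^2/(4t^6)=t^6I_n+M+O(t^{-2}).
\]
The extreme eigenvalues of this matrix are $t^6\pm\|W\|_2+O(t^{-2})$.

For the minimization problem, run the algorithm $L'=\lceil\log_3(20N)\rceil$ times independently. Reject if some output satisfies
\[
\|B_tx\|_2^2<(t^6-1+4\epsilon)\|x\|_2^2,
\]
and accept otherwise. This test has cost at most $L'(T+mn+m+n+2)\le L'(T+3mn)$.

If $\|W\|_2<1-4\epsilon$, no vector satisfies this inequality for large $t$, so the test accepts. These points have volume at least $1-4N\epsilon\ge1/2$ in $\mathcal K$, which gives (a). If $z\in\mathcal K_\epsilon$, a successful run returns a quotient of at most $t^6-1+3\epsilon+o(1)$. For large $t$ the test then accepts with probability at most $3^{-L'}\le1/(20N)$, which gives (b) with $\delta=\epsilon$. Theorem~\ref{thm:lift} now yields the claim.

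For the maximization problem, reject instead if $\|B_tx\|_2^2>(t^6+1-4\epsilon)\|x\|_2^2$. The argument is the same.
\end{proof}

\section{Computational complexities}\label{sec:exp}

We now combine the bounds. Fix $\mu>1$ and $\beta\ge0$, and consider the ILS problems with
\[
m=\lceil n^\mu\rceil,\qquad1\le q\le m-n,\qquad q=n^{\beta+o(1)},\qquad H\text{ SPD},\qquad\kappa(H)\le3n^2 .
\]
Let $e(\mu,\beta)$ be the infimum of the exponents $e$ such that a randomized algebraic algorithm achieves \eqref{goal} on all these problems, with probability $2/3$, in $O(n^e)$ operations. Here all operations are counted, and $mn$ operations are charged for reading $A$.

\begin{theorem}\label{thm:exp}
With $\bar\beta=\min\{\beta,1\}$,
\[
\omega(\bar\beta,\mu,1)\le e(\mu,\beta)\le\max\{\omega,\ \omega(\bar\beta,\mu,1)\}.
\]
In particular, $e(\mu,\beta)=\omega(\bar\beta,\mu,1)$ if $\beta\ge1$ or $\mu\ge\omega-1$. The same statements hold if $3n^2$ is replaced by any larger polynomial in $n$, or if the factor $\frac12$ in \eqref{goal} is replaced by any smaller inverse polynomial.
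\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:main} and Remark~\ref{rem:const}, and it persists when the problem is made harder. The upper bound follows from Remark~\ref{rem:cost}, where the condition number and the accuracy enter only through logarithms. If $\beta\ge1$ or $\mu\ge\omega-1$, then \eqref{omega} gives $\omega(\bar\beta,\mu,1)\ge\omega$.
\end{proof}

\begin{corollary}\label{cor:iff}
A randomized algebraic algorithm can achieve \eqref{goal} with probability $2/3$ in $(mn+n^\omega)\,m^{o(1)}$ operations, for all $p,q,n$ and all instances with $H$ SPD and $\kappa(H)\le3n^2$, if and only if $\omega=2$.
\end{corollary}

\begin{proof}
If $\omega=2$, then $H$ can be formed and inverted in $\lceil m/n\rceil n^{2+o(1)}$ operations. Conversely, suppose that such an algorithm exists and $\omega>2$. Take $\mu=\omega-1$ and $q=n$. Theorem~\ref{thm:exp} and \eqref{omega} give
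\[
\omega\ge\omega(1,\omega-1,1)\ge\frac{\omega(\omega+1)}3 ,
\]
so $\omega\le2$, a contradiction.
\end{proof}

\begin{remark}
Since $\omega(0.3,1,1)=2$ \citep{LG}, we have $\omega(\beta,\mu,1)=\mu+1$ for $\beta\le0.3$. So polynomially conditioned problems with at most $n^{0.3}$ negative rows can be solved within the bound for least squares, up to subpolynomial factors. This includes the Minkowski case $q=1$ singled out by \citet{ZL}. At the other end, when $q\ge n$, forming the normal equations with fast matrix multiplication has the optimal exponent.
\end{remark}

\section{Concluding remarks}\label{sec:end}

For polynomially conditioned normal equations in exact arithmetic, the ILS problem costs one matrix product with dimensions $\min\{q,n\}$, $m$ and $n$. This holds up to subpolynomial factors and an additive term $n^\omega$, which the known methods for least squares also pay. Randomization, iteration and low accuracy do not reduce this cost, as long as the guarantee is independent of the cancellation between the two groups of rows.

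Two questions remain. The first is whether the term $n^\omega$ is necessary when $q\ll n$ and $m\ll n^{\omega-1}$. The second is whether the lower bound persists for algorithms whose cost may grow like a power of $\log(1/(1-\rho))$.

\begin{thebibliography}{99}\small

\bibitem[Alman et~al.(2025)]{ADW}
Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z. \& Zhou, R. (2025) More asymmetry yields faster matrix multiplication. \emph{Proc. SODA 2025}.

\bibitem[Andrews(2022)]{Andrews}
Andrews, R. (2022) On matrix multiplication and polynomial identity testing. \emph{Proc. FOCS 2022}; arXiv:2208.01078.

\bibitem[Baur \& Strassen(1983)]{BS}
Baur, W. \& Strassen, V. (1983) The complexity of partial derivatives. \emph{Theoret. Comput. Sci.}, \textbf{22}, 317--330.

\bibitem[Bini(1980)]{Bini}
Bini, D. (1980) Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, \textbf{17}, 87--97.

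\bibitem[Bojanczyk et~al.(2003)]{BHP}
Bojanczyk, A., Higham, N.~J. \& Patel, H. (2003) Solving the indefinite least squares problem by hyperbolic QR factorization. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{24}, 914--931.

\bibitem[Braverman et~al.(2020)]{BHSW}
Braverman, M., Hazan, E., Simchowitz, M. \& Woodworth, B. (2020) The gradient complexity of linear regression. \emph{Proc. COLT 2020}.

\bibitem[B\"urgisser et~al.(1997)]{BCS}
B\"urgisser, P., Clausen, M. \& Shokrollahi, M.~A. (1997) \emph{Algebraic Complexity Theory}. Berlin: Springer.

\bibitem[B\"urgisser et~al.(1991)]{BKL}
B\"urgisser, P., Karpinski, M. \& Lickteig, T. (1991) Some computational problems in linear algebra as hard as matrix multiplication. \emph{Comput. Complexity}, \textbf{1}, 131--155.

\bibitem[Chandrasekaran et~al.(1998)]{CGS}
Chandrasekaran, S., Gu, M. \& Sayed, A.~H. (1998) A stable and efficient algorithm for the indefinite linear least-squares problem. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{20}, 354--362.

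\bibitem[Clarkson \& Woodruff(2013)]{CW}
Clarkson, K.~L. \& Woodruff, D.~P. (2013) Low rank approximation and regression in input sparsity time. \emph{Proc. STOC 2013}.

\bibitem[Cohen(2016)]{Cohen}
Cohen, M.~B. (2016) Nearly tight oblivious subspace embeddings by trace inequalities. \emph{Proc. SODA 2016}.

\bibitem[de~Bondt(2006)]{dB}
de~Bondt, M. (2006) Quasi-translations and counterexamples to the homogeneous dependence problem. \emph{Proc. Amer. Math. Soc.}, \textbf{134}, 2849--2856.

\bibitem[Derezi\'nski et~al.(2026)]{DEM}
Derezi\'nski, M., Epperly, E.~N. \& Meyer, R.~A. (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

\bibitem[Diao et~al.(2019)]{DSWY}
Diao, H., Song, Z., Woodruff, D.~P. \& Yang, X. (2019) Total least squares regression in input sparsity time. arXiv:1909.12441.

\bibitem[Golub \& Van~Loan(1980)]{GVL}
Golub, G.~H. \& Van~Loan, C.~F. (1980) An analysis of the total least squares problem. \emph{SIAM J. Numer. Anal.}, \textbf{17}, 883--893.

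\bibitem[Gordan \& Noether(1876)]{GN}
Gordan, P. \& Noether, M. (1876) Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.}, \textbf{10}, 547--568.

\bibitem[Ibarra et~al.(1982)]{IMH}
Ibarra, O.~H., Moran, S. \& Hui, R. (1982) A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{J. Algorithms}, \textbf{3}, 45--56.

\bibitem[Kac(1947)]{Kac}
Kac, M. (1947) On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.}, \textbf{53}, 1002--1010.

\bibitem[Kaveh Shaldehi \& Khojasteh Salkuyeh(2026)]{KS}
Kaveh Shaldehi, M. \& Khojasteh Salkuyeh, D. (2026) Inexact versions of several block-splitting preconditioners for indefinite least squares problems. arXiv:2603.00419.

\bibitem[Krieg et~al.(2026)]{KNU}
Krieg, D., Novak, E. \& Ullrich, M. (2026) On the power of adaption and randomization 2: non-symmetric convex sets. arXiv:2610.33733.

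\bibitem[Kuczy\'nski \& Wo\'zniakowski(1992)]{KW}
Kuczy\'nski, J. \& Wo\'zniakowski, H. (1992) Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, \textbf{13}, 1094--1122.

\bibitem[Le~Gall(2012)]{LG}
Le~Gall, F. (2012) Faster algorithms for rectangular matrix multiplication. \emph{Proc. FOCS 2012}.

\bibitem[Li \& Meng(2026)]{LM}
Li, J. \& Meng, L. (2026) The double splitting iteration method for solving the large indefinite least squares problem. arXiv:2605.05551.

\bibitem[Liu \& Li(2011)]{LiuLi}
Liu, Q.~H. \& Li, X.~J. (2011) Preconditioned conjugate gradient methods for the solution of indefinite least squares problems. \emph{Calcolo}, \textbf{48}, 261--271.

\bibitem[Lotti \& Romani(1983)]{LR}
Lotti, G. \& Romani, F. (1983) On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.}, \textbf{23}, 171--185.

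\bibitem[Musco et~al.(2018)]{MNSUW}
Musco, C., Netrapalli, P., Sidford, A., Ubaru, S. \& Woodruff, D.~P. (2018) Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. \emph{Proc. ITCS 2018}.

\bibitem[Nicolaides(1987)]{Nic}
Nicolaides, R.~A. (1987) Deflation of conjugate gradients with applications to boundary value problems. \emph{SIAM J. Numer. Anal.}, \textbf{24}, 355--365.

\bibitem[OpenAI(2026)]{OAI}
OpenAI (2026) An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

\bibitem[Rokhlin \& Tygert(2008)]{RT}
Rokhlin, V. \& Tygert, M. (2008) A fast randomized algorithm for overdetermined linear least-squares regression. \emph{Proc. Natl. Acad. Sci. USA}, \textbf{105}, 13212--13217.

\bibitem[Song(2020)]{Song}
Song, J. (2020) USSOR method for solving the indefinite least squares problem. \emph{Int. J. Comput. Math.}, \textbf{97}, 1781--1791.

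\bibitem[Strassen(1973)]{Strassen}
Strassen, V. (1973) Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, \textbf{264}, 184--202.

\bibitem[Zhang \& Li(2023)]{ZL}
Zhang, Y.~J. \& Li, H.~Y. (2023) Splitting-based randomized iterative methods for solving indefinite least squares problem. \emph{Appl. Math. Comput.}, \textbf{446}, 127892; arXiv:2203.15340.

\end{thebibliography}

\end{document}
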